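\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setenumerate{label={\normalfont(\roman*)}}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\bx}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Recognizing $k$-products faster than exhaustive search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-product composes two matrices along $k-1$ special rows. On slack matrices it corresponds to gluing two polytopes over a simplex. Aprile, Conforti, Faenza, Fiorini, Huynh and Macchia showed that $k$-products with $m$ rows and $n$ columns can be recognized in time $O(m^{k+3}(m+n))$, by trying every choice of special rows.

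We show that this enumeration can be avoided. For every fixed $k$, our deterministic algorithm runs in time $O(m^{4k/5+C}n^C)$, where $C$ is an absolute constant. It applies to arbitrary matrices, and combines structural properties of their factorizations with fast matrix multiplication.

We also prove that, under the Exponential Time Hypothesis, the exponent must grow linearly with $k$, and that it is NP-complete to decide whether a matrix is a $k$-product for some $k$. Both hardness results hold for slack matrices of polytopes.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many combinatorial objects are best understood by cutting them into pieces that interact through a small interface. Once the interface is known, the pieces are usually easy to find, and so the algorithmic question is whether one has to try all possible interfaces. We study this question for matrices and polytopes.

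We use the definitions of Aprile, Conforti, Faenza, Fiorini, Huynh and Macchia~\cite{ACFFHM}. Let $[n]:=\{1,\dots,n\}$. The \emph{$1$-product} $S_1\otimes S_2$ of two matrices has one column for each pair formed by a column of $S_1$ and a column of $S_2$, obtained by stacking the former on the latter. Rows $x_1,\dots,x_{k-1}$ of a matrix are \emph{special} if they are non-zero $0/1$ rows with pairwise disjoint supports, and some column is zero on all of them. They divide the columns into $k$ \emph{blocks}: block $j\in[k-1]$ is the support of $x_j$, and block $0$ consists of the remaining columns.

Suppose that $S_1$ and $S_2$ each come with $k-1$ special rows, and let $S_i[j]$ be the submatrix of $S_i$ on block $j$ and the non-special rows. The matrix $S_1\otimes_k S_2$ has $k-1$ special rows, and its submatrix on block $j$ and the non-special rows is $S_1[j]\otimes S_2[j]$. For instance, with the last rows as special rows,
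\[
\begin{pmatrix} a&b&c\\ 0&0&1\end{pmatrix}\otimes_2
\begin{pmatrix} d&e&f\\ 0&1&1\end{pmatrix}=
\begin{pmatrix} a&b&c&c\\ d&d&e&f\\ 0&0&1&1\end{pmatrix}.
\]
A matrix $S$ \emph{is a $k$-product} if, up to permuting rows and columns, $S=S_1\otimes_k S_2$ for two \emph{factors} $S_1,S_2$, each with fewer rows and fewer columns than $S$.\footnote{For $k=1$, the factors are only required to be non-empty in~\cite{ACFFHM}. Our statements hold under either convention.}

The operation comes from polyhedral combinatorics. A \emph{slack matrix} of a polytope records the slack of each vertex in each inequality of a linear description. It is \emph{non-redundant} if its rows correspond bijectively to the facets. On slack matrices, $1$-products correspond to Cartesian products and $k$-products to simplicial glued products~\cite[Lemma~9 and Corollary~11]{ACFFHM}.

The main theorem of~\cite{ACFFHM} states that $k$-products can be recognized in polynomial time for constant $k$. The algorithm tries all choices of special rows and minimizes a submodular function for each of them, in total time $O(m^{k+3}(m+n))$ for an $m\times n$ matrix. We are not aware of any later improvement. Our main result lowers the coefficient of $k$ in the exponent.

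Throughout, $\omega\in[2,3]$ is any constant such that two $N\times N$ matrices with $b$-bit integer entries can be multiplied in time $N^\omega(b+\log N)^{O(1)}$. Every $\omega>9/4$ is admissible by~\cite{OpenAI}; see~\cite{Pass} for a constructive proof over the integers. The entries of the input matrix are accessed only through comparisons.

\begin{thm}\label{thm:main}
Let $c:=3/(6-\omega)$. There is a deterministic algorithm that, given $S\in\R^{m\times n}$ and $k\geq2$, decides whether $S$ is a $k$-product and, if so, outputs two factors with their special rows, in time
\[
2^{O(k^2)}\,m^{ck}\,(mn)^{O(1)}.
\]
In particular, there is an absolute constant $C$ such that, for every fixed $k$, the problem can be solved in time $O(m^{4k/5+C}n^C)$.
\end{thm}

In the factor $m^{ck}$, one can replace $m$ by the number of $0/1$ rows of $S$. The saving does not depend on the recent bound on $\omega$: every $\omega<3$ gives $c<1$, and the earlier value $\omega=2.372$ from~\cite{ADVXXZ} gives $c<0.827$. The test for simplicial glued products in~\cite[Theorem~2]{ACFFHM} consists of a polynomial preprocessing and a single call to a $k$-product algorithm, so it inherits the bound of Theorem~\ref{thm:main}.

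We have not optimized $C$. For small $k$, the following implementation of exhaustive search is preferable.

\begin{prop}\label{prop:small}
For every $k\geq1$, one can recognize and factor $k$-products in time $O(m^kn\log n)$.
\end{prop}

Little novelty is claimed for Proposition~\ref{prop:small}. A matrix with distinct columns is a relation in the sense of database theory, and Olteanu, Koch and Antova~\cite{OKA} gave an efficient combinatorial algorithm for factoring relations, which is the case $k=1$.

Our second result limits further improvements.

\begin{thm}\label{thm:hard}
\leavevmode
\begin{enumerate}
\item Given a graph $G$ on $N$ vertices, one can construct in polynomial time a non-redundant slack matrix $S$ with exactly $N$ rows that are $0/1$, such that for all $k\geq2$, $S$ is a $k$-product if and only if $G$ has a clique of size $k-1$. The same equivalence holds for a submatrix of $S$ with $N+2$ rows.
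\item Deciding whether a rational matrix is a $k$-product for some $k$ is NP-complete, and remains NP-hard for non-redundant slack matrices of polytopes.
\end{enumerate}
\end{thm}

Under the Exponential Time Hypothesis, $k$-cliques cannot be detected in time $f(k)N^{o(k)}$ for any computable $f$~\cite{CHKX}. By part~(i), the same hypothesis excludes time $f(k)(mn)^{o(k)}$ for $k$-products. Moreover, a coefficient below $3/4$ in Theorem~\ref{thm:main} would beat the time $N^{3k/4+O(1)}$ that the clique algorithm of Ne\v{s}et\v{r}il and Poljak~\cite{NP} currently attains. We do not close the gap between $3/4$ and $4/5$. Part~(ii) contrasts with clique cut-sets, which give rise to $k$-products for stable set polytopes~\cite[Section~5]{ACFFHM} and can be found in polynomial time whatever their size~\cite{Whitesides}.

The proof of Theorem~\ref{thm:main} uses the method of~\cite{NP}, in the weighted form due to Williams~\cite{Williams}. That method handles constraints between pairs of chosen objects, whereas being a $k$-product is a connectivity condition on all blocks at once, including block $0$, which depends on every special row. Most of our work goes into bridging this difference. The final step is a trade-off between high and low degrees, in the spirit of Alon, Yuster and Zwick~\cite{AYZ}.

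\smallskip
\noindent\textbf{Paper Outline.}
Section~\ref{sec:structure} contains the structural lemmas. In Section~\ref{sec:algorithms} we prove Proposition~\ref{prop:small} and Theorem~\ref{thm:main}. In Section~\ref{sec:hard} we construct the polytopes that prove Theorem~\ref{thm:hard}.

\section{Primes, boxes, and $k$-products}\label{sec:structure}

In this section we study how the factorizations of different sets of columns of one matrix are related. Fix $S\in\R^{m\times n}$ with $n\geq2$. Rows and columns are identified with their indices, so repeated columns are allowed. For $X\subseteq[m]$ we write $\overline X:=[m]\setminus X$, and we say that $X$ \emph{cuts} a set of rows if that set meets both $X$ and $\overline X$.

Let $U\subseteq[n]$ be non-empty, and let $C$ be a uniformly random column from $U$. We say that $X$ \emph{splits} $U$ if the subvectors $C_X$ and $C_{\overline X}$ are independent. Equivalently, the \emph{multiplicity matrix}
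\[
\mu(x,y):=\bigl|\{w\in U: \text{column $w$ equals $x$ on $X$ and $y$ on $\overline X$}\}\bigr|
\]
has rank one. This probabilistic view of $1$-products, and the unique decomposition that follows, are taken from~\cite[Section~3]{ACFFHM}.

If $X$ and $X'$ split $U$, then $C_{X\cap X'}$, $C_{X\setminus X'}$ and $C_{\overline X}$ are mutually independent, so $X\cap X'$ splits $U$. Hence the sets splitting $U$ form a Boolean algebra. Each row that is constant on $U$ is an atom of this algebra. We call the other atoms the \emph{primes} of $U$, and denote the set of primes by $\cP(U)$. Thus the primes partition the rows that are non-constant on $U$, and \emph{$X$ splits $U$ if and only if it cuts no prime of $U$}.

\begin{lem}\label{lem:primes}
We have $|\cP(U)|\leq\log_2n$, and $\cP(U)$ can be computed in time $O(m|U|\log n)$.
\end{lem}
\begin{proof}
The vectors $C_p$, $p\in\cP(U)$, are mutually independent and non-constant, so $|U|\geq2^{|\cP(U)|}$.

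To compute the primes, insert the non-constant rows one at a time. When row $i$ is inserted, every new prime not containing $i$ is an old prime. So we keep each old prime that is independent of the set of all other inserted rows, and merge the remaining ones with $i$.

Represent a set of rows by a labeling $U\to[|U|]$ in which two columns have the same label exactly when they agree on the set. The labeling of one row is found by sorting. Given two labelings, radix sort yields the labeling of the union, and tests independence, in time $O(|U|)$. Using prefix and suffix unions of the list of old primes, an insertion requires $O(\log n)$ such operations.
\end{proof}

A \emph{restriction of $U$ on $R\subseteq[m]$} is a non-empty set of the form $\{w\in U: S_{iw}\in D_i\text{ for all }i\in R\}$, where $D_i\subseteq\R$. A \emph{box} is a restriction of $[n]$. We denote by $\bx{w_1,\dots,w_s}$ the smallest box containing the columns $w_1,\dots,w_s$; it is given by $D_i=\{S_{iw_1},\dots,S_{iw_s}\}$ for all $i\in[m]$.

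\begin{lem}\label{lem:restrict}
Let $U'$ be a restriction of $U$ on $R$. Every set that splits $U$ splits $U'$, and every prime of $U$ disjoint from $R$ is a prime of $U'$.
\end{lem}
\begin{proof}
Passing to $U'$ conditions on the intersection of an event determined by $C_X$ and an event determined by $C_{\overline X}$. This preserves independence. If the prime $p$ is disjoint from $R$, the conditioning also leaves the distribution of $C_p$ unchanged. So the rows of $p$ remain non-constant, and a subset of $p$ splits $U'$ only if it splits $U$.
\end{proof}

For a $0/1$ row $r$, let $U_r$ be its support; we say that $r$ \emph{covers} the columns in $U_r$. A \emph{packing} is a set $K$ of non-zero $0/1$ rows with pairwise disjoint supports such that
\[
U_0(K):=[n]\setminus\bigcup_{r\in K}U_r
\]
is non-empty. Packings are exactly the possible sets of special rows. The blocks of $K$, namely $U_0(K)$ and the sets $U_r$ with $r\in K$, are restrictions of $[n]$ on $K$. We say that $X$ \emph{splits $K$} if it splits every block of $K$.

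\begin{lem}\label{lem:onecut}
Suppose that $X$ splits a packing $K$. Then:
\begin{enumerate}
\item $X$ splits every packing that contains $K$;
\item $X$ cuts at most one prime of each box.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The new blocks are restrictions of $U_0(K)$, so Lemma~\ref{lem:restrict} applies.

(ii) Let $B$ be a box. Two rows of $K$ in different primes of $B$ would be non-constant and independent on $B$, and would therefore cover a common column. So at most one prime of $B$ meets $K$. Choose a block $U$ that meets $B$. Since $B\cap U$ is a restriction of $B$ on $K$, every prime of $B$ disjoint from $K$ is a prime of $B\cap U$. Since $B\cap U$ is also a restriction of $U$, none of its primes is cut by $X$.
\end{proof}

The next lemma shows that all rows covering a given column draw most of their primes from a single box. From now on, let $h:=\lceil\sqrt{\log_2n}\,\rceil$.

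\begin{lem}\label{lem:reference}
For each column $v$ one can compute in polynomial time a box $B_v$ such that $|\cP(U_r)\setminus\cP(B_v)|\leq2h$ for every $0/1$ row $r$ covering $v$.
\end{lem}
\begin{proof}
Start with $B=[n]$. As long as some row $r$ covering $v$ satisfies $|\cP(U_r)\setminus\cP(B)|\geq2h+1$, replace $B$ by $B\cap U_r$. The column $v$ always remains in $B$.

In each of the first $h+1$ rounds, $B$ is an intersection of at most $h$ supports. Thus $B\cap U_r$ is a restriction of $U_r$ on at most $h$ rows, and a restriction of $B$ on one row. By Lemma~\ref{lem:restrict}, it inherits all but at most $h$ primes of $U_r$, and all but at most one prime of $B$. The number of primes therefore grows by at least $(2h+1)-h-1=h$. As $h(h+1)>\log_2n$, the process stops after at most $h$ rounds.
\end{proof}

We now turn to the tool that will handle block $0$. A \emph{seed} is a triple $(u,v,Z)$, where $u,v$ are columns and $Z$ is a union of primes of $\bx{u,v}$. By Lemma~\ref{lem:primes}, there are at most $n^3$ seeds. Given a seed and a column $w$, let $X_w$ be the union of the primes of $\bx{u,v,w}$ that meet $Z$, and let $Y_w$ be the union of its other primes. A pair of columns $(w,w')$ is \emph{bad} if some prime of $\bx{w,w'}$ is contained neither in $X_w\cup X_{w'}$ nor in $Y_w\cup Y_{w'}$. These notions depend only on $S$ and the seed.

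\begin{lem}\label{lem:seed}
A set $X$ splits a box $U$ if and only if there is a seed for which
\begin{enumerate}
\item $U$ contains no bad pair, and
\item $X_w\subseteq X$ and $Y_w\subseteq\overline X$ for all $w\in U$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that (i) and (ii) hold. Then $X$ splits $\bx{w,w'}\subseteq U$ for all $w,w'\in U$. Let $\mu$ be the multiplicity matrix of $U$, and write these two columns as $(x,y)$ and $(x',y')$. The box $\bx{w,w'}$ contains all columns equal to $(x,y)$, $(x',y')$, $(x,y')$ or $(x',y)$. Hence
\[
\mu(x,y)\mu(x',y')=\mu(x,y')\mu(x',y)
\]
whenever the left side is non-zero. By symmetry the same is true whenever the right side is non-zero, so $\mu$ has rank one.

Conversely, suppose that $X$ splits $U$. Then it splits every box contained in $U$. Choose $u,v\in U$ maximizing the number of primes of $\bx{u,v}$, let $D$ be the set of rows on which $u$ and $v$ differ, and let $Z:=D\cap X$. Then $(u,v,Z)$ is a seed.

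We claim that, for $w\in U$, every prime $p$ of $\bx{u,v,w}$ meets $D$. Suppose not. Then, on each row of $p$, the columns $u$ and $v$ agree and $w$ differs from them. Since $p$ splits $\bx{u,v,w}$, this box contains a column $v'$ that agrees with $w$ on $p$ and with $v$ elsewhere. Now $v'\in U$, and $u,v'$ differ exactly on $D\cup p$. By Lemma~\ref{lem:restrict}, $p$ splits $\bx{u,v'}$. So this box has at least one prime inside $p$, and its primes outside $p$ partition $D$. The latter are exactly the primes of $\bx{u,v}$, because $\bx{u,v}$ is a restriction of $\bx{u,v'}$ on $p$. This contradicts the choice of $u,v$ and proves the claim.

A prime of $\bx{u,v,w}$ is not cut by $X$, so by the claim it lies in $X$ if and only if it meets $Z$. This gives (ii). If $w,w'\in U$ differ on a row, then one of them differs from $u$ there, so the row lies in $X_w\cup Y_w\cup X_{w'}\cup Y_{w'}$. Since $X$ cuts no prime of $\bx{w,w'}$, (i) follows from (ii).
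\end{proof}

\section{Algorithms}\label{sec:algorithms}

In this section we prove Proposition~\ref{prop:small} and Theorem~\ref{thm:main}. To \emph{guess} an object means to try all possibilities for it. The \emph{components} of a family $\cH$ of sets of rows are the connected components of the hypergraph $([m],\cH)$, isolated rows included. A set cuts no member of $\cH$ if and only if it is a union of components.

\subsection{Reduction to a packing problem}

We first deal with the requirement that the factors be smaller than $S$, which needs some care when columns are repeated. For a block $U$, let $g(U)$ be the greatest common divisor of the multiplicities of its columns.

\begin{lem}\label{lem:size}
The matrix $S$ is a $k$-product if and only if there are a packing $K$ of size $k-1$, a set $X$ splitting $K$, rows $a_1\in X\setminus K$ and $a_2\in\overline X\setminus K$, blocks $W_1,W_2$ of $K$, and integers $g_1,g_2\in[n]$ such that:
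\begin{enumerate}
\item for $i=1,2$, either $g_i\geq2$ or $a_i$ is non-constant on $W_i$;
\item $g_i$ divides $g(W_i)$ for $i=1,2$, and $g_1g_2$ divides $g(W_1)$ if $W_1=W_2$.
\end{enumerate}
Given these data, the factors can be computed in time $O(mn\log n)$.
\end{lem}
\begin{proof}
Both factors of $S_1\otimes_kS_2$ have fewer rows than the product exactly when each has a non-special row. Both have fewer columns exactly when, for $i=1,2$, some $S_i[j]$ has at least two columns.

Suppose that this holds. Let $X$ be the set of non-special rows of $S_1$, and let $W_i$ be the block corresponding to such an $S_i[j]$. If $S_i[j]$ has a non-constant row, call it $a_i$ and put $g_i=1$. Otherwise, let $a_i$ be any of its rows and $g_i$ its number of columns. Then (i) and (ii) hold.

Conversely, the multiplicity matrix of each block $U$ has rank one, so it equals $g(U)\alpha\beta^{\top}$ for positive integer vectors $\alpha,\beta$. Write $g(U)=\gamma_1\gamma_2$, in such a way that $g_i$ divides $\gamma_i$ when $U=W_i$. Use $\gamma_1\alpha$ and $\gamma_2\beta$ as the column multiplicities of the corresponding blocks of $S_1$ and $S_2$, whose non-special rows are $X\setminus K$ and $\overline X\setminus K$. By (i), both factors are smaller than $S$. All multiplicities are found by sorting.
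\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Guess $K$ among at most $m^{k-1}$ sets. In time $O(mn\log n)$, compute the primes of all blocks, the components of this family, and the numbers $g(U)$. The sets splitting $K$ are the unions of components. Let $s$ be the number of components containing a prime, and let $s'$ be the total number of prime factors, with multiplicity, of the integers $g(U)$. The remaining data in Lemma~\ref{lem:size} exist if and only if $[m]\setminus K$ contains at least two components and $s+s'\geq2$, and they can then be read off. (For $1$-products with arbitrary non-empty factors, drop the condition on $s+s'$.)
\end{proof}

An \emph{instance} consists of rows $a_1,a_2$, a set $F$ of columns, and a set $\cR$ of non-zero $0/1$ rows that all vanish on some common column. A packing $K\subseteq\cR$ is \emph{feasible} if it covers $F$ and is split by a set $X$ with $a_1\in X$ and $a_2\notin X$. By Lemma~\ref{lem:onecut}(i), a packing in $\cR$ that contains a feasible packing is feasible. A \emph{solution} is a feasible packing of size $q:=k-1$.

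\begin{lem}\label{lem:instances}
One can compute in time $(mn)^{O(1)}$ a list of instances such that $S$ is a $k$-product if and only if one of them has a solution. From a solution, factors of $S$ can be computed in polynomial time.
\end{lem}
\begin{proof}
In the notation of Lemma~\ref{lem:size}, guess $a_1,a_2,g_1,g_2$ and a column $o\in U_0(K)$. For each $i$, guess whether $W_i=U_0(K)$ or $W_i=U_r$, and in the latter case guess $r$. Initially, $F$ is empty and $\cR$ consists of the non-zero $0/1$ rows other than $a_1,a_2$ that vanish on $o$.

If $W_i=U_r$, check the conditions on $W_i$ directly and discard the guess if they fail. Then force $r\in K$ by adding $U_r$ to $F$ and deleting from $\cR$ all other rows whose support meets $U_r$.

If $W_i=U_0(K)$, add to $F$ every column whose multiplicity is not divisible by the number prescribed in Lemma~\ref{lem:size}(ii). If moreover $g_i=1$, guess two columns that differ on $a_i$, and delete from $\cR$ the rows covering either of them.

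The solutions of these instances are exactly the packings occurring in Lemma~\ref{lem:size}. Given a solution, we can take for $X$ the component of $a_1$ in the family of primes of its blocks.
\end{proof}

\subsection{An overview of the algorithm}

Fix an instance, and let $m_0$ be the number of $0/1$ rows of $S$. We may assume $1\leq q\leq m_0$. Put $\theta:=\omega/3$, so that $c=1/(2-\theta)$.

We will show that every solution contains a \emph{core}: a feasible sequence of rows, each of which covers one of two columns determined by its predecessors. If few rows cover each column, we can list the cores by branching. If many do, it is cheap to guess one column in the support of each row of the core. By Lemma~\ref{lem:reference}, these columns reveal all but a few of the primes involved. What remains is a problem with pairwise constraints and one quadratic equation, to which the following lemma applies. The lemma is essentially due to Williams~\cite{Williams}, building on~\cite{NP}; we include a proof for lists of unequal sizes.

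\begin{lem}\label{lem:mm}
Let $L_1,\dots,L_p$ be sets of size at most $N$, and let $\Pi:=\prod_j|L_j|$. Suppose that some pairs of elements from different sets are forbidden, and that
\[
\Phi(x_1,\dots,x_p)=\phi_0+\sum_j\phi_j(x_j)+\sum_{i<j}\phi_{ij}(x_i,x_j),
\]
where the terms are given by tables of integers of absolute value at most $M\geq1$. In time $\Pi^\theta(pNM)^{O(1)}$, one can find a tuple in $L_1\times\dots\times L_p$ with no forbidden pair and $\Phi=0$, or decide that there is none.
\end{lem}
\begin{proof}
Greedily divide the indices into three groups, each having at most $N\Pi^{1/3}$ partial tuples. Assign each term of $\Phi$, and each test for a forbidden pair, to one pair of groups containing its variables. For each pair of groups, form a matrix indexed by their partial tuples. Its entry is $0$ if an assigned test fails, and otherwise is $z^s$, where $s$ is the sum of the assigned terms. In the trace of the cyclic product of the three matrices, the coefficient of $z^0$ counts the desired tuples.

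After clearing negative exponents, substitute for $z$ the least power of two exceeding $\Pi$. The coefficient is then obtained by multiplying integer matrices whose entries have $(pNM)^{O(1)}$ bits. To find a tuple, fix its coordinates one at a time.
\end{proof}

\subsection{Cores}

For a packing $K$, let $\cP_K:=\bigcup_{r\in K}\cP(U_r)$; the primes of block $0$ are not included. Given a seed, put $X_w^+:=X_w\cup\{a_1\}$ and $Y_w^+:=Y_w\cup\{a_2\}$. We say that $X$ \emph{certifies} a packing $K\subseteq\cR$ if:
\begin{enumerate}[label=(C\arabic*)]
\item $X$ cuts no member of $\cP_K$;
\item $U_0(K)$ contains no column of $F$ and no bad pair;
\item $X_w^+\subseteq X$ and $Y_w^+\subseteq\overline X$ for all $w\in U_0(K)$.
\end{enumerate}
By Lemma~\ref{lem:seed}, $K$ is feasible if and only if, for some seed, some set certifies it.

Two sets of rows are \emph{$\cH$-linked} if some component of the family $\cH$ meets both. An ordered pair $(w,w')$ of columns, possibly with $w=w'$, is an \emph{$\cH$-conflict} if $w\in F$, or the pair is bad, or $X_w^+$ and $Y_{w'}^+$ are $\cH$-linked.

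\begin{lem}\label{lem:conflict}
Fix a seed and a packing $K\subseteq\cR$.
\begin{enumerate}
\item If $X$ certifies $K$ and cuts no member of $\cH$, then $U_0(K)$ contains no $\cH$-conflict.
\item If $U_0(K)$ contains no $\cP_K$-conflict, then some set certifies $K$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from (C2) and (C3), since $X$ is a union of components of $\cH$. For (ii), take the union of the components of $\cP_K$ that meet $X_w^+$ for some $w\in U_0(K)$.
\end{proof}

For a fixed seed, a \emph{core} is a sequence $(r_1,\dots,r_\ell)$ of rows of $\cR$ with pairwise disjoint supports, where $0\leq\ell\leq q$, such that the sets $K_j:=\{r_1,\dots,r_j\}$ satisfy the following:
\begin{itemize}
\item for $0\leq j<\ell$, the set $U_0(K_j)$ contains a $\cP_{K_j}$-conflict, and $r_{j+1}$ covers a column of the lexicographically first one;
\item $U_0(K_\ell)$ contains no $\cP_{K_\ell}$-conflict.
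\end{itemize}
By Lemma~\ref{lem:conflict}(ii), the rows of a core form a feasible packing.

\begin{lem}\label{lem:core}
Every solution contains a core for some seed.
\end{lem}
\begin{proof}
Choose a seed and a set $X$ certifying the solution $K$. Suppose that $K_j\subseteq K$ has been constructed, starting from $K_0=\varnothing$. Since $X$ cuts no member of $\cP_{K_j}$, Lemma~\ref{lem:conflict}(i) shows that every $\cP_{K_j}$-conflict has a column covered by $K$. If $U_0(K_j)$ contains such a conflict, then a column of the first one is covered by a row of $K\setminus K_j$, which we take as $r_{j+1}$. Otherwise we have a core. The process ends after at most $q$ steps.
\end{proof}

We partition $\cR$ into \emph{classes} greedily. While rows remain, choose a column covered by the largest number of remaining rows, and remove these rows. They form a class, and the chosen column is its \emph{center}. The class sizes are non-increasing. For every $d\geq1$:
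\begin{enumerate}[label=(D\arabic*)]
\item there are at most $m_0/d$ classes of size at least $d$;
\item each column is covered by fewer than $d$ rows from classes of size less than $d$.
\end{enumerate}
To see (D2), consider the moment at which the first class of size less than $d$ is formed.

The \emph{profile} of a core $(r_1,\dots,r_\ell)$ is the sequence $(d_1,\dots,d_\ell)$ of powers of two such that the class of $r_j$ has size in $[d_j,2d_j)$.

\subsection{Two ways to search for a core}

Fix a seed and a profile $(d_1,\dots,d_\ell)$, and let $\Delta:=d_1\cdots d_\ell$. We say that a procedure \emph{handles} the profile if it outputs only solutions, and outputs one whenever some solution contains a core with this profile.

\begin{lem}\label{lem:low}
The profile can be handled in time $4^\ell\,\Delta\,m_0^{\theta(q-\ell)}(mn)^{O(1)}$.
\end{lem}
\begin{proof}
Given $r_1,\dots,r_{j-1}$, the row $r_j$ must cover one of two known columns. By (D2), there are at most $4d_j$ choices for it. We can thus list all cores with the given profile, and there are at most $4^\ell\Delta$ of them. For each, use Lemma~\ref{lem:mm} with $\Phi\equiv0$ to look for $q-\ell$ rows of $\cR$ whose supports are disjoint from each other and from those of the core. Every such extension is a solution.
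\end{proof}

\begin{lem}\label{lem:high}
The profile can be handled in time $2^{O(h\ell)}\,m_0^\ell\,\Delta^{\theta-1}\,m_0^{\theta(q-\ell)}(mn)^{O(1)}$.
\end{lem}
\begin{proof}
For each $j\in[\ell]$, guess a class $\cC_j$ of size in $[d_j,2d_j)$. Let $v_j$ be its center, compute the box $B_{v_j}$ of Lemma~\ref{lem:reference}, and guess a subfamily of $\cP(B_{v_j})$ that omits at most one prime. Let $\cN$ be the union of these $\ell$ subfamilies. By (D1), the number of guesses is at most
\begin{equation}\label{eq:guesses}
(1+\log_2n)^\ell\,m_0^\ell/\Delta=2^{O(h\ell)}\,m_0^\ell/\Delta.
\end{equation}
For every $r\in\cC_j$, at most $2h+1$ primes of $U_r$ lie outside $\cN$. In the rest of the proof, linked means $\cN$-linked.

For each guess we apply Lemma~\ref{lem:mm}. For $j\leq\ell$, the elements of $L_j$ are the triples $x=(r,X(x),Y(x))$ obtained as follows. Choose $r\in\cC_j$, divide $\cP(U_r)\setminus\cN$ into two families, and let $X(x)$ and $Y(x)$ be their unions. Keep the triple only if $X(x)$ and $Y(x)$ are not linked. For $\ell<j\leq q$, let $L_j:=\cR$. We forbid two elements if the supports of their rows intersect. We also forbid two triples $x,x'$ if $X(x)$ is linked to $Y(x')$ or $X(x')$ is linked to $Y(x)$.

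For a triple $x$, let $F(x)$ be the set of columns $w$ such that $X(x)$ is linked to $Y_w^+$ or $Y(x)$ is linked to $X_w^+$. For a tuple $(x_1,\dots,x_q)$ with rows $r_1,\dots,r_q$, define
\[
\xi(w):=1-\sum_{j=1}^{\ell}S_{r_jw},\qquad
\Phi:=\sum_{\cN\text{-conflicts }(w,w')}\xi(w)\xi(w')+\sum_{j=1}^{\ell}\ \sum_{w\in F(x_j)}\xi(w).
\]
Expanding the products puts $\Phi$ in the form required by Lemma~\ref{lem:mm}, with $M=O(n^2)$. Suppose that the tuple has no forbidden pair, and let $K':=\{r_1,\dots,r_\ell\}$. Then $\xi$ is the indicator function of $U_0(K')$. So $\Phi=0$ if and only if
\begin{equation}\label{eq:zero}
U_0(K')\text{ contains no $\cN$-conflict and is disjoint from }F(x_1),\dots,F(x_\ell).
\end{equation}
If a tuple with no forbidden pair and $\Phi=0$ is found, we output its rows.

We first show that any output is a solution. Let $X$ be the union of the components of $\cN$ that meet some $X(x_j)$ with $j\leq\ell$, or some $X_w^+$ with $w\in U_0(K')$. By the definition of the triples and forbidden pairs, and by~\eqref{eq:zero}, none of these sets is linked to a set $Y(x_j)$ with $j\leq\ell$ or to a set $Y_w^+$ with $w\in U_0(K')$. So $X$ is disjoint from all the latter sets, and (C3) holds for $K'$. Each prime of $U_{r_j}$, $j\leq\ell$, belongs to $\cN$ or is contained in $X(x_j)$ or in $Y(x_j)$, so (C1) holds. Condition (C2) follows from~\eqref{eq:zero}. Thus $K'$ is feasible, and so is the packing $\{r_1,\dots,r_q\}$.

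Next, suppose that a solution $\{r_1,\dots,r_q\}$ contains the core $(r_1,\dots,r_\ell)$, which has the given profile. By Lemma~\ref{lem:conflict}(ii), some $X$ certifies $K'=\{r_1,\dots,r_\ell\}$; by Lemma~\ref{lem:seed}, $X$ splits $K'$. Consider the guess in which $\cC_j$ is the class of $r_j$, and we omit from $\cP(B_{v_j})$ the primes cut by $X$. This is a legal guess by Lemma~\ref{lem:onecut}(ii), and $X$ cuts no member of $\cN$. Define $x_j$ by dividing $\cP(U_{r_j})\setminus\cN$ into the primes inside $X$ and those inside $\overline X$. No subset of $X$ is linked to a subset of $\overline X$. Hence $x_j\in L_j$, the tuple $(x_1,\dots,x_\ell,r_{\ell+1},\dots,r_q)$ has no forbidden pair, and~\eqref{eq:zero} holds by (C3) and Lemma~\ref{lem:conflict}(i). So a solution is output.

Finally, $|L_j|\leq2^{2h+2}d_j=(mn)^{O(1)}$ for $j\leq\ell$. One application of Lemma~\ref{lem:mm} therefore takes time $2^{O(h\ell)}(\Delta m_0^{q-\ell})^\theta(mn)^{O(1)}$. Multiplying by~\eqref{eq:guesses} gives the stated bound.
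\end{proof}

\subsection{Combining the two searches}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We go through all instances of Lemma~\ref{lem:instances}, all seeds, and all profiles of length $\ell\leq q$. There are at most $(2+\log_2m)^q$ profiles. If $\Delta\leq m_0^{c\ell}$ we use Lemma~\ref{lem:low}, and otherwise we use Lemma~\ref{lem:high}. By Lemmas~\ref{lem:instances} and~\ref{lem:core}, a solution is found if and only if $S$ is a $k$-product, and it yields the factors.

In the second case,
\[
m_0^\ell\Delta^{\theta-1}\leq m_0^{\ell(1-c(1-\theta))}=m_0^{c\ell},
\]
because $c(2-\theta)=1$. Also $\theta\leq c$, because $\theta(2-\theta)\leq1$. So in both cases the profile is handled in time $2^{O(hk)}m_0^{cq}(mn)^{O(1)}$, and the total time is
\[
2^{O(k\sqrt{\log(mn)})}\,m_0^{cq}\,(mn)^{O(1)}.
\]
For any constant $A$ we have $Ak\sqrt{\log_2(mn)}\leq A^2k^2/4+\log_2(mn)$, which gives the first bound of the theorem. For fixed $k\geq2$, take $\omega=9/4+1/k$. Then $ck\leq4k/5+1/3$, which gives the second.
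\end{proof}

\section{Hardness for slack matrices}\label{sec:hard}

Both parts of Theorem~\ref{thm:hard} use the same construction, which is a Cayley polytope of products. Let $Q=\{z:Az\leq b\}$ be a rational pentagon in $\R^2$, and let $R=\{y:A'y\leq b'\}$ be a full-dimensional rational polytope, both given by non-redundant systems. The slack of each edge of $Q$ takes at least three values on the vertices, since the three vertices off the edge are not collinear.

Given a finite set $E$ and non-empty subsets $E_i\subseteq E$ for $i\in I$, write $\alpha(E_i):=\sum_{e\in E_i}\alpha_e$ and define
\[
P:=\Bigl\{(\alpha,z,y):\ \sum_{e\in E}\alpha_e=1,\quad Az_e\leq\alpha_eb\ \ (e\in E),\quad A'y_i\leq\alpha(E_i)b'\ \ (i\in I)\Bigr\}.
\]
For $e\in E$, \emph{layer $e$} consists of the points for which $\alpha_e=1$, $z_e$ is a vertex of $Q$, $y_i$ is a vertex of $R$ whenever $e\in E_i$, and all other coordinates are zero.

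\begin{lem}\label{lem:cayley}
The set $P$ is a polytope whose vertex set is the union of the layers. The displayed inequalities correspond bijectively to its facets.
\end{lem}
\begin{proof}
As $Q$ is bounded and full-dimensional, the system $Az\leq\lambda b$ is infeasible for $\lambda<0$ and describes $\lambda Q$ for $\lambda\geq0$. The same holds for $R$. So a point of $P$ has $\alpha\geq0$, $z_e=\alpha_e\zeta_e$ and $y_i=\alpha(E_i)\rho_i$, with $\zeta_e\in Q$ and $\rho_i\in R$. It is the convex combination, with coefficients $\alpha_e$, of the points of the faces $\{\alpha_e=1\}$ given by $\zeta_e$ and the $\rho_i$. Each such face is a product of $Q$ and copies of $R$, and its vertices form a layer.

The slice of $P$ where all $\alpha_e$ equal $1/|E|$ is a product of dilates of $Q$ and $R$. In this slice, the inequalities are non-redundant and can all be satisfied strictly. Hence the same is true in $P$.
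\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
Let $I:=V(G)$, let $E$ consist of the stable sets of $G$ of size one or two, and let $E_i$ consist of those containing $i$. Let $R$ be a pyramid over $Q$, with the inequality of the base scaled so that the apex has slack $1$. Let $S$ be the resulting non-redundant slack matrix of $P\times Q\times Q$. It is the $1$-product of the three slack matrices, and has $O(N^2)$ rows and columns.

For each $i\in I$, the base inequality gives a non-zero $0/1$ row, which covers the vertices where $y_i$ is the apex in a layer of $E_i$. Every other row takes at least three values, so it is not $0/1$ under any scaling. The base rows of distinct $i,j$ have disjoint supports exactly when $\{i,j\}\notin E$, that is, when $i$ and $j$ are adjacent. Some column is covered by no base row. Thus the packings of $S$ correspond to the cliques of $G$.

It remains to see that every packing $K$ yields a decomposition. The rows of the last factor $Q$ form a set that splits $[n]$, and hence splits $K$. Choose $a_1$ from the last factor and $a_2$ from the middle one. Both rows are non-constant on every block, so Lemma~\ref{lem:size} applies with $g_1=g_2=1$. The same argument works for the submatrix formed by the base rows, $a_1$ and $a_2$.
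\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
Membership in NP follows from Lemma~\ref{lem:size}. We reduce from Exact Cover by 3-Sets, which asks whether a set $E'$ can be partitioned into members of a given family of distinct triples $E_i$, $i\in I$. This is NP-complete even if each element lies in at most three triples~\cite[Problem~SP2]{GJ}.

We first make the hypergraph of triples connected. Choose elements $e_1,\dots,e_s$, one from each connected component. For each $j<s$, add three new elements $f,f',f''$ and the triples $\{f,f',f''\}$ and $\{f,e_j,e_{j+1}\}$. An exact cover must use the first triple and cannot use the second, so the answer is unchanged. Each element now lies in at most five triples.

Let $E:=E'\cup\{*\}$ for a new element $*$, let $R:=[0,1]$, and let $S$ be the slack matrix of $P$. Each layer has at most $5\cdot2^5$ columns. For each $e\in E$ there are five \emph{pentagon rows}, which vanish outside layer $e$. For each triple $E_i$ there are two $0/1$ rows, $y_i$ and $\alpha(E_i)-y_i$, whose supports partition the union of its three layers. There are no other $0/1$ rows.

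Given an exact cover, let $K$ contain both rows of each of its triples. Then $U_0(K)$ is layer $*$. The pentagon rows of $*$ are the only non-constant rows on this block, and they are constant on all other blocks. So they form a set that splits $K$. Lemma~\ref{lem:size} applies with $g_1=g_2=1$, a pentagon row of $*$ as $a_1$, and a pentagon row of another layer as $a_2$.

Conversely, suppose that $X$ splits a packing $K$, and that each of the two \emph{sides} $X,\overline X$ contains a row outside $K$. Call a triple \emph{used} if one of its rows is in $K$. Rows of distinct intersecting triples cover a common column, so the used triples are pairwise disjoint. If a block meets layer $e$, the intersection is obtained from the layer by fixing $y_i$ for the used triple $E_i\ni e$, if there is one. We will repeatedly use the following observation: two rows that are each non-zero somewhere on a block, but never on the same column of it, are dependent on that block and hence lie on the same side.

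On a block meeting layer $e$, each pentagon row of $e$ takes at least three values, while the five rows jointly take at most six. So no two of them are independent, and they all lie on one side, which we call the side of $e$. By the observation, layers meeting a common block have the same side. In particular, this applies to the three layers of a used triple.

Now let $E_i$ be unused, let $e\in E_i$, and take a block meeting layer $e$. This block also meets a layer $e'\notin E_i$: block $0$ contains layer $*$, and any other block meets the three layers of a used triple. Both rows of $E_i$ are non-zero somewhere on the block and vanish on layer $e'$. So they lie on the side of $e'$, which is the side of $e$. By connectivity, all layers of $E'$ and all rows of unused triples are on one side.

Suppose that $U_0(K)$ meets a layer of $E'$. Then $*$ is on this side too. A row of a used triple that is not in $K$ has its support inside $U_0(K)$ and vanishes on layer $*$, so it is on the side of $*$. Thus all rows outside $K$ are on one side, a contradiction. Hence $K$ covers every layer of $E'$, and the used triples form an exact cover.
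\end{proof}

\end{document}
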